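\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\pnu{p_{\mathrm{n}}}
\def\pde{p_{\mathrm{d}}}
\def\mnu{m_{\mathrm{n}}}
\def\mde{m_{\mathrm{d}}}
\def\fnu{f_{\mathrm{n}}}
\def\fde{f_{\mathrm{d}}}
\def\E{\mathbb{E}}
\def\Ex{\mathbb{E}_x}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\tr{\mathrm{tr}\,}
\def\eff{\mathrm{eff}}
\def\tY{\widetilde{Y}}
\def\Op{O_{\prec}}
\def\cD{\mathcal{D}}

\title{The choice of $f$-divergence for the two-sample homogeneity test\\
under high-dimensional density-ratio models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a density-ratio model of fixed dimension, all $f$-divergence tests of homogeneity have the same local power, and the choice of $f$ has been left open. We determine the power of these tests when the dimension is proportional to the sample size, in the whole range where the density-ratio estimator exists. We prove a central limit theorem for every smooth $f$-divergence estimator, under permutation of the samples and under local alternatives inside or outside the model. The features need not be Gaussian or have independent coordinates. The power now depends on $f$ at first order, through an explicit efficiency that involves neither the sampling distribution nor the alternative. We find the exact maximum of this efficiency over additive statistics of the fitted ratios, and deduce that every such test is strictly less efficient than Hotelling's. When the dimension is a small fraction of the sample size, the best divergence to leading order is the weighted triangular discrimination, which is strictly more powerful than mutual information.
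\end{abstract}

\section{Introduction}

We consider the problem of testing whether two samples, drawn from densities $\pnu$ and $\pde$, have the same distribution. A density-ratio model specifies $r=\pnu/\pde$ up to a parameter of dimension $d$ and leaves the densities otherwise free. A fitted ratio gives an estimate of the $f$-divergence
\[
D_f(\pde,\pnu)=\int \pde(x)f(r(x))\,dx ,
\]
and homogeneity is rejected when the estimate is large.

Qin \cite{qin} identified the optimal estimating equation for the ratio, and Keziou and Leoni-Aubin \cite{kl} studied the test based on mutual information. Kanamori, Suzuki and Sugiyama \cite{kss} constructed an optimal estimator of $D_f$ for every $f$. They showed that, for fixed $d$, the resulting tests share one chi-square limit and one local power function. Their simulations, with $d=21$, nevertheless separated the divergences, and they posed the choice of $f$ as an open problem.

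Two kinds of answers are known for related problems. In fixed dimension, Bahadur efficiency favours the likelihood ratio; see Keziou and Regnault \cite{kr}. For goodness of fit in sparse equiprobable multinomials, local power depends on the divergence and favours Pearson's statistic; see Holst \cite{holst} and Cressie and Read \cite{cr}. The latter results are the closest in spirit to ours. They concern explicit functions of cell counts, whereas a fitted density ratio is defined only implicitly.

The estimator of the ratio is a logistic regression estimator, and its first-order behaviour is well understood when $d$ is proportional to the total sample size $N$. For Gaussian features, Cand\`es and Sur \cite{cs} found the threshold for its existence, and Sur, Chen and Cand\`es \cite{scc,sc} treated tests on a fixed number of coefficients. First-order results beyond Gaussian features include \cite{gerace,ms,yaakoubi}. Homogeneity, however, restricts all coefficients, and the power depends on fluctuations of order $\sqrt N$ in a statistic of order $N$. Chardon, Pathak and Zhivotovskiy \cite{cpz} recently proved that, for Gaussian features, the chi-square approximation of the global likelihood ratio holds only if $d^{3/2}/N\to0$. Beyond that scale they determine its quantiles up to constant factors. For Hotelling's test, which has a closed form, the power in the proportional regime is due to Bai and Saranadasa \cite{bs}.

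In this paper we obtain the local power of the divergence tests in this regime and compare them. The proof builds on the leave-one-out expansion of El Karoui \cite{ek} and on Chatterjee's form of Stein's method \cite{chatterjee}. The variance is computed by interpolating between two copies of the labels, an idea used for spin glasses by Chen, Dey and Panchenko \cite{cdp}. Here the orthogonality of fitted values and residuals makes the integrand an exact derivative, which leads to closed formulas.

Section~\ref{sec:est} defines the statistics, and Section~\ref{sec:clt} states the central limit theorem. Section~\ref{sec:power} gives the power function and the efficiency bound. Section~\ref{sec:choice} ranks the divergences, and Section~\ref{sec:concl} concludes. The longer proofs are in three appendices.

\section{Estimation of density ratio and $f$-divergence}
\label{sec:est}

We observe independent samples of sizes $\mnu$ and $\mde$ from $\pnu$ and $\pde$. The ratio $\rho=\mnu/\mde$ is fixed, and we put
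\[
N=\mnu+\mde,\qquad \pi=\mnu/N,\qquad v=\pi(1-\pi),\qquad p=\pi\pnu+(1-\pi)\pde .
\]
Let $x_1,\dots,x_N$ be the pooled sample in random order, with $y_i=1$ if $x_i$ came from $\pnu$ and $y_i=0$ otherwise. The model is
\[
r(x;\theta)=\exp\{\theta^T\phi(x)\},\qquad \theta\in\mathbb{R}^d,
\]
where the first coordinate of $\phi$ equals $1$. Let $X$ be the matrix with rows $\phi_i^T=\phi(x_i)^T$, and let $H$ be the orthogonal projection onto its column space. Qin's estimator $\widehat\theta$ maximizes $\sum_i\ell_0(\theta^T\phi_i,y_i)$, where
\[
\ell_0(u,y)=yu-b(u),\qquad b(u)=\log(1-\pi+\pi e^u).
\]
We study statistics of the form
\[
T_g=\sum_{i=1}^N g(\widehat\theta^T\phi_i,\,y_i),
\]
with $T_g=+\infty$ if $\widehat\theta$ does not exist. Throughout, $g$ is a fixed function, smooth in $u$, with $|\partial_u^kg|\le C_ke^{C_k|u|}$ for all $k\ge0$. Primes on functions of $(u,y)$ denote derivatives in $u$.

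Let $f$ be strictly convex with $f(1)=f'(1)=0$ and $f''(1)>0$. Each decomposition $f(r)=\fde(r)+r\fnu(r)$ gives an estimator $\widehat D_f$, the sum of the averages of $\fde$ and $\fnu$ at the fitted ratios over the respective samples \cite{kss}. The test statistic $2Nv\widehat D_f/f''(1)$ is $T_g$ with
\[
g(u,1)=\frac{2v\fnu(e^u)}{\pi f''(1)},\qquad g(u,0)=\frac{2v\fde(e^u)}{(1-\pi)f''(1)} .
\]
For every decomposition,
\begin{equation}
b'(u)g(u,1)+(1-b'(u))g(u,0)=g_f(u):=\frac{2v}{f''(1)}\,\frac{f(e^u)}{1-\pi+\pi e^u}.
\label{eq:gf}
\end{equation}
The optimal decomposition of \cite{kss}, namely $\fde=f/(1+\rho r)$ and $\fnu=\rho\fde$, corresponds to $g(u,y)=g_f(u)$.

We call $g$ \emph{trivial} if it is a linear combination of $1$, $y$, $y-b'(u)$ and $u(y-b'(u))$. For such $g$ the estimating equation makes $T_g$ constant. By \eqref{eq:gf}, a strictly convex $f$ never gives a trivial $g$.

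\section{Asymptotic distribution of the estimator}
\label{sec:clt}

The densities and the feature map may change with $N$. Let $Z$ be standard normal, and define
\[
\kappa_c=\min_{c\in\mathbb{R}}\big\{\pi\E (Z+c)_-^2+(1-\pi)\E(Z+c)_+^2\big\}\le\tfrac12 .
\]
For Gaussian features this is the threshold of $d/N$ for the existence of $\widehat\theta$ \cite{cs}. It equals $1/2$ when $\pi=1/2$. Since $T_g$ is invariant under linear changes of $\phi$, we normalize $\E_p[\phi\phi^T]=I_d$. Norms $\|\cdot\|_q$ in the two assumptions are taken under $p$.

\begin{assumption}
\label{as:feat}
We have $\kappa_N:=d/N\to\kappa\in(0,\kappa_c)$. There is $\gamma\in(0,1/2]$ such that, for every $q\ge1$, every vector $a$ and every matrix $B$,
\[
\|a^T\phi\|_q\le C_q|a|,\qquad
\|\phi^TB\phi-\tr B\|_q\le C_q\,d^{1-\gamma}\|B\|_{\mathrm{op}} .
\]
\end{assumption}

\begin{assumption}
\label{as:alt}
The function $t=\pi\pnu/p-\pi$ satisfies $\|t\|_q\le C_qN^{-1/4}$ for every $q\ge1$.
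\end{assumption}

\begin{remark}
Assumption~\ref{as:feat} holds with $\gamma=1/2$ if the normalized features satisfy a Poincar\'e inequality with bounded constant. It also does if they split into independent blocks of bounded size with uniformly bounded moments of every order, as do the linear and squared terms of independent normal coordinates used in \cite{kss}. Assumption~\ref{as:alt} includes the null hypothesis $t=0$, and it does not require the model to be correct.
\end{remark}

The limit is described by a scalar problem. Let $Y$ be Bernoulli with mean $\pi$, independent of $Z$, and put $\tY=(Y-\pi)/\sqrt v$. For a concave loss $\ell$ and $\lambda>0$, let
\[
M(a,\lambda,y)=\max_u\Big\{\ell(u,y)-\frac{(u-a)^2}{2\lambda}\Big\}.
\]
Denote the maximizer by $U$, and put $R=\ell'(U,y)$, $w=-\ell''(U,y)$ and $J=1/(1+\lambda w)$. Then $U=a+\lambda R$ and
\[
\partial_aM=R,\quad \partial_\lambda M=R^2/2,\quad \partial_aU=J,\quad \partial_\lambda U=JR,\quad \partial_aR=-wJ=-(1-J)/\lambda .
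\]
Unless stated otherwise, $\ell=\ell_0$, and these functions are evaluated at $a=\mu+\tau Z$, $y=Y$. The parameter $\vartheta=(\mu,\tau,\lambda)$ is determined by
\begin{equation}
\E R=0,\qquad \E[UR]=0,\qquad \E J=1-\kappa .
\label{eq:S}
\end{equation}
By Gaussian integration by parts, for $\tau>0$ these equations are equivalent to
\[
\E R=0,\qquad \E[ZR]=-\kappa\tau/\lambda,\qquad \E R^2=\kappa\tau^2/\lambda^2 ,
\]
that is, to $\nabla\Psi=0$ for $\Psi(\vartheta)=\E M+\kappa\tau^2/(2\lambda)$.

\begin{lemma}
\label{lem:S}
For $0<\kappa<\kappa_c$, the system \eqref{eq:S} has exactly one solution with $\tau,\lambda>0$, and $\nabla^2\Psi$ is nonsingular there.
\end{lemma}

The proof is in Appendix 1. At this solution, define
\begin{align*}
(\dot\mu,\dot\tau,\dot\lambda)^T&=-(\nabla^2\Psi)^{-1}\nabla_\vartheta\E g(U,Y),
&\chi&=2\tau\dot\tau/\lambda-\tau^2\dot\lambda/\lambda^2,\\
\Delta&=g(U,Y)+(\dot\mu+\dot\tau Z)R+\dot\lambda R^2/2,
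&\dot R&=J\{g'(U,Y)-w(\dot\mu+\dot\tau Z+\dot\lambda R)\}.
\end{align*}
The dots are the derivatives that arise when $\ell_0$ is perturbed in the direction $g$. The variance and the drift of $T_g$ will be
\begin{equation}
\sigma_g^2=\E\Var(\Delta\mid Y)-\frac{\kappa\chi^2}{2},\qquad
\beta_g=\frac{\lambda}{\kappa}\E[R\tY]\,\E[\dot R\tY]+\frac{\dot\lambda}{2\kappa}\big(\E[R\tY]\big)^2 .
\label{eq:sb}
\end{equation}
They depend only on $g$, $\pi$ and $\kappa$. With $\mathbf t=(t(x_i))_{i\le N}$, the size of the alternative is measured by
\[
\delta_N=\frac{\mathbf t^T(H-\kappa_NI)\mathbf t}{(1-\kappa_N)\,v\sqrt N}=O_p(1).
\]
Suppose that the model is correct and $v\sqrt N|\theta^*|^2\to\delta$. Then $t=b'(\phi^T\theta^*)-\pi=v\phi^T\theta^*+O((\phi^T\theta^*)^2)$. Hence Assumption~\ref{as:alt} holds, $|(I-H)\mathbf t|=O_p(1)$, and $\delta_N\to\delta$ in probability, whatever the direction of $\theta^*$.

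\begin{theorem}
\label{thm:clt}
Under Assumptions \ref{as:feat} and \ref{as:alt}, $\widehat\theta$ exists with probability tending to one, and $T_g/N\to\E g(U,Y)$ in probability. There is a function $c_N$ of the pooled sample with the following properties.
\begin{description}
\item[{\rm (a)}] Under a uniformly random permutation of the labels, $(T_g-c_N)/\sqrt N$ converges in law to $N(0,\sigma_g^2)$.
\item[{\rm (b)}] If $\pnu=\pde$ or $\gamma>1/4$, then, for the observed labels, $(T_g-c_N)/\sqrt N-\beta_g\delta_N$ converges in law to $N(0,\sigma_g^2)$.
\end{description}
Both limits hold conditionally on the pooled sample, in probability.
\end{theorem}

The proof occupies Appendix 2.

\section{Power of the homogeneity test}
\label{sec:power}

The \emph{$T_g$-based test} rejects when $T_g$ exceeds the $(1-\alpha)$-quantile of its permutation distribution. It has level $\alpha$ at every sample size and requires no knowledge of $c_N$.

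To describe its power, we simplify \eqref{eq:sb}. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(Z,Y)$, and $\partial$ for the derivative in $Z$. By \eqref{eq:S}, the variables
\[
W_1=\frac{U-\mu}{\tau\sqrt{1-\kappa}},\qquad W_2=\frac{\lambda R}{\tau\sqrt\kappa}
\]
are centred and orthonormal, and $Z=\sqrt{1-\kappa}\,W_1-\sqrt\kappa\,W_2$. Put
\[
W=\sqrt\kappa\,W_1+\sqrt{1-\kappa}\,W_2,\qquad \xi=\E[W\tY],\qquad K=ZW-\partial W ,
\]
and define the bilinear form
\[
[F,G]=\langle F,G\rangle-\tfrac12\langle F,K\rangle\langle G,K\rangle .
\]
Let $\Delta^\circ$ be the component of $\Delta$ orthogonal to $1,\tY,Z,Z^2$. It depends linearly on $g$.

\begin{lemma}
\label{lem:form}
The form $[\cdot,\cdot]$ is positive definite, $0<\xi<1$, and
\[
\sigma_g^2=[\Delta^\circ,\Delta^\circ],\qquad
\beta_g=\xi\sqrt{\frac{1-\kappa}{\kappa}}\;[\Delta^\circ,Z\tY].
\]
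Moreover, $\Delta^\circ=0$ if and only if $g$ is trivial.
\end{lemma}

\begin{proof}
We have $\partial W=(J-1+\kappa)/\sqrt{\kappa(1-\kappa)}$. Since $0<J<1$ and $\E J=1-\kappa$, it follows that $\|K\|^2=1+\|\partial W\|^2<2$. This proves positivity. Next, $\E[W_2\tY]=\xi\sqrt{1-\kappa}$ is positive because $R$ has the sign of $\tY$. Also $\xi<1$ because $\partial W\neq0$.

Substituting $Z=(U-\mu-\lambda R)/\tau$ gives
\begin{equation}
\Delta=g+c_1W_2+c_2W_1W_2-\tfrac12\kappa\chi W_2^2 ,
\label{eq:Dform}
\end{equation}
where $(c_1,c_2,\chi)$ is an invertible linear function of $(\dot\mu,\dot\tau,\dot\lambda)$. The linear system defining the latter reads
\[
\E\dot R=0,\qquad \E[Z\dot R]=-\frac\kappa\lambda\Big(\dot\tau-\frac{\tau\dot\lambda}{\lambda}\Big),\qquad
\E[R\dot R]=\frac{\kappa\tau}{\lambda^2}\Big(\dot\tau-\frac{\tau\dot\lambda}{\lambda}\Big).
\]
As $\partial\Delta=\tau\dot R+\dot\tau R$, this is equivalent to
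\begin{equation}
\E\,\partial\Delta=0,\qquad \E[Z\,\partial\Delta]=-\kappa\chi,\qquad \E[W\partial\Delta]=\chi\sqrt{\kappa(1-\kappa)} .
\label{eq:Dcond}
\end{equation}
Thus \eqref{eq:Dform} and \eqref{eq:Dcond} characterize $(\Delta,\chi)$. Integration by parts turns \eqref{eq:Dcond} into
\[
\Delta=\E[\Delta\mid Y]-\tfrac12\kappa\chi(Z^2-1)+\Delta^\circ,\qquad \langle\Delta^\circ,K\rangle=\chi\sqrt{\kappa(1-\kappa)} .
\]
Hence $\sigma_g^2=\|\Delta^\circ\|^2-\kappa(1-\kappa)\chi^2/2=[\Delta^\circ,\Delta^\circ]$. Further,
\[
\E[R\tY]=\frac{\tau\xi}{\lambda}\sqrt{\kappa(1-\kappa)},\qquad
\tau\E[\dot R\tY]=\langle\Delta^\circ,Z\tY\rangle-\dot\tau\E[R\tY],
\]
so that $\kappa\beta_g=\xi\sqrt{\kappa(1-\kappa)}\langle\Delta^\circ,Z\tY\rangle-\kappa(1-\kappa)\xi^2\chi/2$. Since $\langle Z\tY,K\rangle=\xi$, this is the stated formula.

If $\Delta^\circ=0$, then $\chi=0$ and $\Delta$ is a function of $Y$, so $g$ is trivial by \eqref{eq:Dform}. The converse follows from the characterization of $(\Delta,\chi)$.
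\end{proof}

For nontrivial $g$ we define the efficiency
\begin{equation}
\eff(g)=\sqrt{\frac{2\kappa}{1-\kappa}}\;\frac{\beta_g}{\sigma_g}
=\frac{\sqrt2\,\xi\,[\Delta^\circ,Z\tY]}{[\Delta^\circ,\Delta^\circ]^{1/2}} .
\label{eq:eff}
\end{equation}
Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{corollary}
\label{cor:power}
Let Assumptions \ref{as:feat} and \ref{as:alt} hold with $\gamma>1/4$, and let $g$ be nontrivial. The power of the $T_g$-based test is
\[
\E\,\Phi\Big(\eff(g)\sqrt{\frac{1-\kappa}{2\kappa}}\;\delta_N-z_\alpha\Big)+o(1).
\]
The permutation test based on Hotelling's $T^2$ for the same features has this power with $\eff(g)$ replaced by $1$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:clt}(a), the critical value is $c_N+\sqrt N(\sigma_gz_\alpha+o_p(1))$. Now apply part (b). Hotelling's statistic is treated at the end of Appendix 2.
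\end{proof}

The formula for Hotelling's test agrees with \cite{bs}. Thus the single number $\eff(g)$ compares the tests, for all feature distributions and alternatives covered by the assumptions. Its maximum can be found exactly.

\begin{theorem}
\label{thm:bound}
For every $\kappa\in(0,\kappa_c)$ and every nontrivial $g$,
\[
\eff(g)\le\xi\sqrt{2-\xi^2}<1 .
\]
Equality holds if and only if $g$ is, up to a trivial function, a positive multiple of
\[
g^*=Z\tY-\frac\xi2\sqrt{\frac{\kappa}{1-\kappa}}\,(Z^2-W_2^2).
\]
Here $Z=(u-\mu-\lambda R)/\tau$, $W_2$ and $\tY$ are read as functions of $(u,y)$, with $R=y-b'(u)$. No decomposition of a convex $f$ attains the bound.
\end{theorem}

\begin{proof}
We have $[Z\tY,Z\tY]=1-\xi^2/2$. The bound is therefore the Cauchy--Schwarz inequality in \eqref{eq:eff}, with equality exactly when $\Delta^\circ$ is a positive multiple of $Z\tY$. It is less than one because $\xi^2(2-\xi^2)=1-(1-\xi^2)^2$.

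For $g^*$, the pair $\chi=\xi/\sqrt{\kappa(1-\kappa)}$, $\Delta=Z\tY-\kappa\chi Z^2/2$ satisfies \eqref{eq:Dform} and \eqref{eq:Dcond}. Hence $\Delta^\circ=Z\tY$, and uniqueness follows from Lemma~\ref{lem:form}. Finally, for every optimal $g$ the left side of \eqref{eq:gf} tends to $-\infty$ as $|u|\to\infty$, whereas $g_f\ge0$.
\end{proof}

\begin{example}[mutual information]
For mutual information, $g_f=2\{ub'(u)-b(u)\}$. This differs from $2\ell_0$ by a trivial function, so $T_g$ is the likelihood ratio statistic. For $g=2\ell_0$ we have $(\dot\mu,\dot\tau,\dot\lambda)=(0,0,-2\lambda)$ and $\Delta=2M$. Consequently
\[
\sigma_g^2=4\,\E\Var(M\mid Y)-2\kappa\tau^4/\lambda^2,\qquad \beta_g=(1-\kappa)\xi^2\tau^2/\lambda .
\]
\end{example}

\begin{example}[power divergences]
Fix $\kappa$, take $f(r)=r^j-1-j(r-1)$ and $g=g_f$, and let $j\to\infty$. Integration by parts in \eqref{eq:Dcond} and H\"older's inequality show that $\|\Delta^\circ-g\|$ and $\beta_g$ are $O(\|g\|_{L^{3/2}})$. Since $U-\tau Z$ is bounded, $\log\|g\|_{L^q}=q\tau^2j^2/2+O(j)$. Therefore $\eff(g_f)\to0$. At every $\kappa\in(0,\kappa_c)$, a poor choice of $f$ can lose almost all of the local power.
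\end{example}

\section{Optimal choice of the $f$-divergence}
\label{sec:choice}

We now compare the tests proposed in \cite{kss}, for which $g=g_f$. The \emph{weighted triangular discrimination} is given by
\[
f_\triangle(r)=\frac{(r-1)^2}{1+\rho r}.
\]
Up to a constant factor it is the relative Pearson divergence of Yamada et al.~\cite{yamada}, with mixing weight equal to the sample proportion $\pi$. Its function $g_f$ is $Q^2$, where $Q=(b'(u)-\pi)/\sqrt v$.

\begin{theorem}
\label{thm:choice}
Put $f_3=f'''(1)/f''(1)$ and $f_4=f''''(1)/f''(1)$, and let $\kappa\to0$.
\begin{description}
\item[{\rm (a)}] For every $\pi$,
\[
1-\eff(g_f)^2=\frac{(f_3+3\pi)^2}{3v}\,\kappa^2+o(\kappa^2).
\]
\item[{\rm (b)}] If $\pi=1/2$ and $f_3=-3/2$, then
\[
1-\eff(g_f)^2=\tfrac43(f_4-3)^2\kappa^3+o(\kappa^3).
\]
\item[{\rm (c)}] For $f=f_\triangle$, the loss $1-\eff(g_f)^2$ is $O(\kappa^3)$ for every $\pi$, and $O(\kappa^5)$ for $\pi=1/2$.
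\end{description}
In all cases $\eff(g_f)\to1$.
\end{theorem}

The proof is in Appendix 3, and Table~\ref{tab} lists the standard cases. For every ratio of the sample sizes and all sufficiently small $\kappa$, triangular discrimination is strictly more efficient than mutual information. With equal sample sizes, the five divergences are ranked as in the table, the best at the bottom. The limit $\eff(g_f)\to1$ is consistent with the equivalence found in fixed dimension.

\begin{table}[ht]
\centering
\caption{The loss $1-\eff(g_f)^2$ as $\kappa\to0$. The third column gives the coefficient of $\kappa^2$.}
\label{tab}
\vspace{2mm}
\begin{tabular}{llll}
\hline
divergence & $f_3$ & general $\pi$ & loss for $\pi=1/2$\\ \hline
Pearson, $(r-1)^2$ & $0$ & $3\rho$ & $\sim3\kappa^2$\\
Kullback--Leibler, $r-1-\log r$ & $-2$ & $(2-3\pi)^2/(3v)$ & $\sim\kappa^2/3$\\
Hellinger, $(\sqrt r-1)^2$ & $-3/2$ & $3(1-2\pi)^2/(4v)$ & $\sim3\kappa^3/4$\\
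mutual information & $-1-\pi$ & $(1-2\pi)^2/(3v)$ & $\sim\kappa^3/3$\\
triangular, $f_\triangle$ & $-3\pi$ & $0$ & $O(\kappa^5)$\\ \hline
\end{tabular}
\end{table}

\begin{remark}
The chi-square critical value of \cite{kss} is $\kappa N+o(N)$, so its type-I error tends to one whenever $\E g_f(U)>\kappa$. This happens for $f_\triangle$ at every $\kappa$. Indeed, $Q=\tY-R/\sqrt v$ has the same component orthogonal to $W_2$ as $\tY$, whence $\E Q^2\ge1-(1-\kappa)\xi^2>\kappa$. For $\pi=1/2$ it also happens for mutual information and the Kullback--Leibler divergence, because $U$ is symmetric and $g_f(u)+g_f(-u)\ge2Q^2$. The chi-square calibration must therefore be replaced in this regime.
\end{remark}

\section{Conclusion}
\label{sec:concl}

When the dimension is proportional to the sample size, the choice of $f$ affects the power of the homogeneity test at first order. Formula \eqref{eq:eff} reduces any comparison to one-dimensional Gaussian integrals, and the outcome does not depend on the sampling distribution. Every divergence test in our class falls short of Hotelling's test. For small $d/N$, triangular discrimination removes the leading part of that loss.

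Some questions remain. The ranking in Theorem~\ref{thm:choice} is proved for small $\kappa$ only, and we have no closed form for the best convex $f$ at a given $\kappa$. The centring $c_N$ is identified only to first order, so the critical value comes from permutations. Finally, Assumption~\ref{as:feat} excludes heavy-tailed features, such as the $t$-distributions simulated in \cite{kss}.

\appendix

\section*{Appendix 1}
\subsection*{Proof of Lemma \ref{lem:S}}

We argue in $L^2(Z,Y)$, in the spirit of Bellec and Koriyama \cite{bk}.

\emph{A priori bounds.} Consider solutions with $\kappa\le\kappa_1<\kappa_c$. Concavity gives $\E\ell_0(U,Y)\ge\E[UR]=0$, while $\ell_0(u,y)\le C-((2y-1)u)_-$. Hence
\begin{equation}
\E U=\mu,\quad \E[ZU]=(1-\kappa)\tau,\quad \Var\, U=(1-\kappa)\tau^2,\quad \E((2Y-1)U)_-\le C .
\label{eq:apriori}
\end{equation}
Suppose that $\|U\|\to\infty$ along a sequence. We may assume that $\kappa\to\kappa_2\le\kappa_1$ and that $U/\|U\|$ converges weakly to some $V$. With $a=\E V$, we have
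\[
\|V\|\le1,\qquad (2Y-1)V\ge0,\qquad \E[ZV]=\sqrt{(1-\kappa_2)(1-a^2)} .
\]
If $|a|=1$, then $V$ is a nonzero constant, which contradicts the sign condition. Otherwise take $c=a\sqrt{(1-\kappa_2)/(1-a^2)}$. Then
\[
\sqrt{1+c^2-\kappa_2}=\E[(Z+c)V]\le\big\|((2Y-1)(Z+c))_+\big\|\le\sqrt{1+c^2-\kappa_c},
\]
again a contradiction. Thus $\|U\|$, $\mu$ and $\tau$ are bounded. As $\kappa=\E[\lambda w/(1+\lambda w)]$ with $w=b''(U)\in(0,1/4]$, we get $\lambda\asymp\kappa$. Also $\kappa\tau^2=\lambda^2\E R^2>0$. The argument is unaffected by errors $o(1)$ in \eqref{eq:apriori}.

\emph{Uniqueness.} Mark a second solution by bars. From $W_1=\sqrt{1-\kappa}Z+\sqrt\kappa W$ and $\bar W_2=\sqrt{1-\kappa}\bar W-\sqrt\kappa Z$ we get
\[
\E[W_1\bar W_2]=\sqrt{\kappa(1-\kappa)}\,(\E[W\bar W]-1)\le0 .
\]
So $\E[U\bar R]\le0$, and likewise $\E[\bar UR]\le0$. Hence $\E[(U-\bar U)(R-\bar R)]\ge0$. Strict concavity forces $U=\bar U$, and $U$ determines $\vartheta$.

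\emph{Nonsingularity.} The quadratic form of $\nabla^2\Psi$ at $(z_1,z_2,z_3)$ is
\[
-\E\big[wJ(z_1+z_2Z+z_3R)^2\big]+\frac\kappa\lambda\Big(z_2-\frac{\tau z_3}{\lambda}\Big)^2 .
\]
It is negative definite on the plane $z_2=\tau z_3/\lambda$, and it equals $\E[JR^2]/\lambda>0$ at $(0,0,1)$. Hence it is nonsingular.

\emph{Existence.} Step 7 of Appendix 2, applied to Gaussian features, produces a solution as a limit point. That argument uses only the a priori bounds above. \qed

\section*{Appendix 2}
\subsection*{Proof of Theorem \ref{thm:clt}}

Steps 1--6 analyse the optimal value of a strongly concave loss. Steps 7 and 8 express $T_g$ as a finite difference of such values, and Step 9 fixes the sample sizes.

Until Step 9, the pairs $(x_i,y_i)$ are independent, with $x_i\sim p$ and $\Pr(y_i=1\mid x_i)=\pi+t_i$, where $t_i=t(x_i)$. Of $t$ we use only $\E_pt=0$ and the bounds in Assumption~\ref{as:alt}, so it may be replaced by $st$ for any $s\in[0,1]$. A subscript $x$ denotes conditioning on $x_1,\dots,x_N$.

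An event is \emph{overwhelming} if its complement has probability $O(N^{-D})$ for every $D$. We write $\zeta\prec a$, or $\zeta=\Op(a)$, if $|\zeta|\le N^\epsilon a$ is overwhelming for each $\epsilon>0$, uniformly in indices and parameters. Vectors carry the Euclidean norm and matrices the operator norm. By Assumption~\ref{as:feat}, if $a$ and $B$ are independent of $x_i$, then
\begin{equation}
a^T\phi_i\prec|a|,\qquad \phi_i^TB\phi_i-\tr B\prec N^{1-\gamma}\|B\| .
\label{eq:conc}
\end{equation}
By Step 1, on an overwhelming event depending only on the $x_i$, the quantities below are bounded by a power of $N$ for all labels. Hence $\prec$ bounds survive $\Ex$ and integration over parameters. Convergence of a random quantity will mean that being within any fixed distance of the limit is overwhelming.

\paragraph{Step 1: the design.}
We claim that, also after deleting up to two rows,
\begin{equation}
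\|X\|^2\prec N,\qquad \|(X^TX)^{-1}\|\prec N^{-1}.
\label{eq:design}
\end{equation}
The event $\max_i|\phi_i|^2\le2d$ is overwhelming. For the rows truncated at this level, the matrix Chernoff inequality \cite{tropp} gives $\Pr(\|X\|^2\ge z)\le d(eN/z)^{z/(2d)}$ for $z\ge eN$. This proves the first bound.

For the second, let $X_1$ consist of the first $\lfloor(N+d)/2\rfloor$ rows and $X_2$ of the rest. For fixed $\epsilon>0$ put $G=(X_1^TX_1+\epsilon NI)^{-1}$. By the Sherman--Morrison formula and \eqref{eq:conc}, each row of $X_1$ satisfies $\phi_i^TG\phi_i=\tr G/(1+\tr G)+\Op(N^{-\gamma})$. These numbers sum to at most $d$, so $\tr G\le C$ with $C$ independent of $\epsilon$. The eigenvectors of $X_1^TX_1$ with eigenvalue at most $\epsilon N$ therefore span a space $\mathcal B$ of dimension at most $2C\epsilon N$.

Oliveira \cite{oliveira} proved the following for $n$ i.i.d.\ isotropic vectors whose one-dimensional marginals have bounded fourth moments. In dimension at most $cn$, their sample second-moment matrix is at least $I/2$ with probability at least $1-2e^{-cn}$, where $c>0$ depends only on the moment bound. For small $\epsilon$, apply this to $X_2$ on $\mathcal B$. If $a=a_1+a_2$ with $a_1\in\mathcal B$ and $a_2\perp\mathcal B$, then
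\[
|X_1a|\ge\sqrt{\epsilon N}|a_2|,\qquad |X_2a|\ge c\sqrt N|a_1|-\|X\||a_2| .
\]
This proves \eqref{eq:design}.

\paragraph{Step 2: deleting an observation.}
A smooth concave loss $\ell=\ell_N$ is \emph{regular} if $|\ell(0,y)|$, $|\ell'(0,y)|$, $\sup1/|\ell''|$ and each $\sup|\ell^{(k)}|$, $k\ge2$, are at most $N^{o(1)}$. A \emph{test function} is a smooth function whose derivatives of each order $k\ge0$ are bounded by $N^{o(1)}$ times a fixed polynomial.

For a regular loss, let $F=\max_\theta\sum_j\ell(\phi_j^T\theta,y_j)$, with maximizer $\theta$. Put
\[
u_j=\phi_j^T\theta,\qquad e_j=\ell'(u_j,y_j),\qquad w_j=-\ell''(u_j,y_j),\qquad A=\sum_jw_j\phi_j\phi_j^T .
\]
Then $X^Te=0$. A superscript $(i)$ means that observation $i$ is deleted. Define
\[
a_i=\phi_i^T\theta^{(i)},\qquad h_i=(A^{(i)})^{-1}\phi_i,\qquad \lambda_i=\phi_i^Th_i,\qquad R_i=R(a_i,\lambda_i,y_i).
\]
Strong concavity and \eqref{eq:design} give $\theta,\theta^{(i)}\prec1$. By \eqref{eq:conc}, we have $a_i,\lambda_i,R_i\prec1$, $h_i\prec N^{-1/2}$, and $\phi_j^Th_i\prec N^{-1/2}$ for $j\ne i$.

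As in \cite{ek}, consider the point $\theta^{(i)}+R_ih_i$. The first-order terms in the gradient of the objective cancel there. What remains is $X^T$ times a vector with entries $\Op(N^{-1})$, so the gradient is $\Op(1)$. Strong concavity and Taylor's formula yield
\begin{equation}
\begin{gathered}
\theta-\theta^{(i)}=R_ih_i+\Op(N^{-1}),\qquad u_i=U(a_i,\lambda_i,y_i)+\Op(N^{-1/2}),\\
F-F^{(i)}=M(a_i,\lambda_i,y_i)+\Op(N^{-1/2}),
\end{gathered}
\label{eq:loo}
\end{equation}
for either value of $y_i$. In particular $u_j-u_j^{(i)}\prec N^{-1/2}$ for $j\ne i$, and so
\begin{equation}
A=A^{(i)}+w_i\phi_i\phi_i^T+\Op(N^{1/2}),\qquad
A^{-1}\phi_i=\frac{h_i}{1+\lambda_iw_i}+\Op(N^{-1}).
\label{eq:A}
\end{equation}

A bar will refer to a second regular loss $\bar\ell$ with labels $\bar y$, where the triples $(x_j,y_j,\bar y_j)$ are i.i.d. By \eqref{eq:A}, $A^{-1}-(A^{(i)})^{-1}$ is a rank-one matrix $\Op(N^{-1})$ plus $\Op(N^{-3/2})$. Thus \eqref{eq:conc} gives
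\begin{equation}
\lambda_i=\tr A^{-1}+\Op(N^{-\gamma}),\qquad
Nh_i^T\bar h_i=\nu+\Op(N^{-\gamma}),\qquad \nu:=N\tr(A^{-1}\bar A^{-1}).
\label{eq:traces}
\end{equation}

\paragraph{Step 3: concentration of averages.}
Consider $N^{-1}\sum_jc(x_j)\psi(u_j,\bar u_j,y_j,\bar y_j)$, with $c$ bounded and $\psi$ a test function. Deleting observation $i$ changes the sum by
\[
z^T(\theta-\theta^{(i)})+\bar z^T(\bar\theta-\bar\theta^{(i)})+\Op(1),
\]
where the gradients $z,\bar z\prec N$ are independent of $x_i$. By \eqref{eq:loo} and \eqref{eq:conc}, this change is $\Op(1)$. Clip the average to $[-N,N]$ and apply Burkholder's inequality to its Doob martingale. It follows that the average is deterministic up to $\Op(N^{-1/2})$. The same deterministic value serves after an observation is deleted.

The identity $\sum_jw_j\phi_j^TA^{-1}\phi_j=d$, with \eqref{eq:A} and \eqref{eq:traces}, gives
\[
\frac1N\sum_j\frac1{1+w_j\tr A^{-1}}=1-\kappa_N+\Op(N^{-\gamma}).
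\]
Define the number $\lambda$ by $\E(1+\lambda w_1)^{-1}=1-\kappa_N$. Both $\lambda$ and $1/\lambda$ are at most $N^{o(1)}$. Concentration and monotonicity in $\lambda$ then give $\lambda_i=\lambda+\Op(N^{-\gamma})$. Consequently $a_j=u_j-\lambda e_j+\Op(N^{-\gamma})$, and averages of test functions of $(a_j,\bar a_j,y_j,\bar y_j)$ are deterministic up to $\Op(N^{-\gamma})$.

\paragraph{Step 4: normality of $a_i$.}
Let $D_j$ denote the value at $j$th label $1$ minus the value at $j$th label $0$. By \eqref{eq:loo},
\[
D_j\theta=k_jh_j+\Op(N^{-1}),\qquad k_j=R(a_j,\lambda_j,1)-R(a_j,\lambda_j,0).
\]
By \eqref{eq:A}, the matrix with columns $D_j\theta$ is $\Op(N^{-1/2})$. Hence $B=\sum_jc(x_j)D_j\theta\,(D_j\bar\theta)^T$ satisfies
\[
B\prec N^{-1},\qquad \tr B=\frac\nu N\sum_jc(x_j)k_j\bar k_j+\Op(N^{-\gamma}).
\]
Put $J_j=1/(1+\lambda w_j)$. The identity $\tr\bar A^{-1}=\sum_jw_j\phi_j^TA^{-1}\bar A^{-1}\phi_j$ gives $\bar\lambda=\nu N^{-1}\sum_jw_jJ_j\bar J_j+\Op(N^{-\gamma})$. Apply these facts to the sample without $i$, and use \eqref{eq:conc} for $\phi_i^TB^{(i)}\phi_i$. We obtain
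\begin{equation}
\sum_jc(x_j)D_ja_i\,D_j\bar a_i=\bar\lambda\,\frac{\sum_jc(x_j)k_j\bar k_j}{\sum_jw_jJ_j\bar J_j}+\Op(N^{-\gamma}).
\label{eq:kernel}
\end{equation}
By Step 3, up to $\Op(N^{-\gamma})$ the right side is a deterministic number independent of $i$.

We use the following covariance identity (cf.\ \cite{chatterjee}), which can be checked on each term of the Hoeffding decomposition. Let $\zeta$ have independent coordinates. Let $\zeta^s$ keep each coordinate with probability $s$ and redraw it otherwise. Then
\begin{equation}
\Cov(G_1(\zeta),G_2(\zeta))=\frac12\int_0^1\sum_j\E\big[\nabla_jG_1(\zeta^s)\,\nabla_jG_2(\zeta)\big]\,ds .
\label{eq:cov}
\end{equation}
Here $\nabla_j$ is the difference between the values at two fresh draws of coordinate $j$, the same draws being used in both factors.

Given the $x_j$, apply \eqref{eq:cov} to $\zeta_j=(y_j,\bar y_j)$, $G_1=z:=(a_i,\bar a_i)$ and $G_2=\psi(z)$. Since $\nabla_jz\prec N^{-1/2}$, linearizing $\nabla_j\psi(z)$ costs $\Op(N^{-1/2})$ in total. After averaging over the fresh draws, the remaining sums have the form \eqref{eq:kernel}. Thus, for a deterministic matrix $\Sigma\prec1$,
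\[
\Ex[(z-\Ex z)\psi(z)]=\Sigma\,\Ex\nabla\psi(z)+\Op(N^{-\gamma}).
\]
Linear $\psi$ show that $\Sigma$ may be replaced by the conditional covariance matrix of $(a_1,\bar a_1)$. Let $\Gamma$ be a centred normal vector with that covariance. Differentiating along $\Ex z+\sqrt s\,(z-\Ex z)+\sqrt{1-s}\,\Gamma$ gives
\begin{equation}
\Ex\psi(z)=\Ex\psi(\Ex z+\Gamma)+\Op(N^{-\gamma}).
\label{eq:gauss}
\end{equation}
Note that $z$ is conditionally independent of $(y_i,\bar y_i)$. We put $\tau^2=\Var_x\,a_1$ and $\mu_i=\Ex a_i$.

\paragraph{Step 5: the conditional means.}
Let $\mathcal R(z,\pi')$ be the mean of $R(z+\tau Z,\lambda,Y)$ when $Y$ has mean $\pi'$. The corresponding mean of $U$ is $\mathcal U=z+\lambda\mathcal R$. Both $-\partial_z\mathcal R$ and $\partial_z\mathcal U$ lie between $N^{-o(1)}$ and $N^{o(1)}$. Define $\mu\prec1$ by $\mathcal R(\mu,\pi)=0$. At $(\mu,\tau,\lambda)$ put $\kappa'=1-\E J$, $k=\E[R\tY]/\sqrt v$ and
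\[
\mu_i^\circ=\mu+\frac{\lambda k}{\kappa'(1-\kappa')}\big((H-\kappa'I)\mathbf t\big)_i .
\]
The number $(H\mathbf t)_i$ is a convex combination of $t_i$ and the least-squares prediction of $t_i$ from the other rows. So it is $\Op(N^{-1/4})$ by \eqref{eq:conc} and \eqref{eq:design}. Taylor's formula gives, up to $\Op(N^{-1/2})$,
\[
\mathcal U(\mu_i^\circ,\pi+t_i)=\mu+\frac{\lambda k}{\kappa'}(H\mathbf t)_i,\qquad
\mathcal R(\mu_i^\circ,\pi+t_i)=\frac{k}{1-\kappa'}\big((I-H)\mathbf t\big)_i .
\]
The first right side, like $\Ex u$, is a vector in the column space of $X$. The second, like $\Ex e$, is orthogonal to it. The two differences are therefore orthogonal. By \eqref{eq:gauss}, $\Ex u_i$ and $\Ex e_i$ equal $\mathcal U$ and $\mathcal R$ at $(\mu_i,\pi+t_i)$, up to $\Op(N^{-\gamma})$. Since $\mathcal U$ increases and $\mathcal R$ decreases, orthogonality forces
\begin{equation}
\frac1N\sum_i(\mu_i-\mu_i^\circ)^2\prec N^{-2\gamma}.
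\label{eq:means}
\end{equation}

Let $\gamma_0=\min(\gamma,1/4)$. By \eqref{eq:means} and \eqref{eq:design}, $\Ex\theta=(\mu,0,\dots,0)^T+\Op(N^{-\gamma_0})$. The same holds for $\Ex\theta^{(i)}$, which is independent of $x_i$. Hence $\mu_i=\mu+\Op(N^{-\gamma_0})$ for every $i$.

Now take $\bar y=y^s$ and put $q(s)=\Cov_x(a_1(y),\bar a_1(y^s))$. We have shown that, in conditional expectations of test functions and with error $\Op(N^{-\gamma_0})$, the vector $(a_i,\bar a_i,y_i,\bar y_i)$ may be replaced by $(a,\bar a,Y,Y^s)$. Here $(a,\bar a)$ is normal and independent of $(Y,Y^s)$, with means $\mu,\bar\mu$, variances $\tau^2,\bar\tau^2$ and covariance $q(s)$. Step 3 and the identity $\sum_iu_i\bar e_i=0$ therefore give
\begin{equation}
\E R=0,\qquad \E J=1-\kappa_N+\Op(N^{-\gamma_0}),\qquad \E[U\bar R]\prec N^{-\gamma_0}.
\label{eq:approxS}
\end{equation}
For $\bar\ell=\ell$ and $s=1$, this is an approximate version of \eqref{eq:S}. In general, integration by parts turns the last relation into
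\begin{equation}
\E[R\bar R]=\frac{\kappa_Nq(s)}{\lambda\bar\lambda}+\Op(N^{-\gamma_0}).
\label{eq:overlap}
\end{equation}

\paragraph{Step 6: covariance and drift of optimal values.}
By \eqref{eq:loo},
\begin{equation}
D_iF=DM(a_i)+\Op(N^{-\gamma}),\qquad DM(a):=M(a,\lambda,1)-M(a,\lambda,0).
\label{eq:DF}
\end{equation}
Let $C(s,q)=\E[M(a,\lambda,Y)\bar M(\bar a,\bar\lambda,Y^s)]$ when $\Cov(a,\bar a)=q$. Then
\[
\partial_sC=v\,\E[DM(a)\,D\bar M(\bar a)],\qquad \partial_qC=\E[R\bar R].
\]
For two losses with the same labels, \eqref{eq:cov} and \eqref{eq:DF} give
\[
\frac1N\Cov_x(F,\bar F)=\int_0^1(\partial_sC)(s,q(s))\,ds+\Op(N^{-\gamma_0}).
\]
By the Hoeffding decomposition, $q$ is a polynomial with $q(0)=0$ and $\int_0^1|q'|\le\tau\bar\tau$. By \eqref{eq:overlap}, the integrand is the total derivative of $C(s,q(s))-\kappa_Nq(s)^2/(2\lambda\bar\lambda)$, up to $|q'(s)|\Op(N^{-\gamma_0})$. Hence, with the law at $s=1$ on the right,
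\begin{equation}
\frac1N\Cov_x(F,\bar F)=\Cov(M,\bar M)-\frac{\kappa_N}4\Cov\Big(\frac{(a-\mu)^2}{\lambda},\frac{(\bar a-\bar\mu)^2}{\bar\lambda}\Big)+\Op(N^{-\gamma_0}).
\label{eq:covF}
\end{equation}

Next suppose $\gamma>1/4$, and replace $t$ by $st$. The derivative of $\Ex F$ in $s$ is $\sum_it_i\Ex D_iF$. By \eqref{eq:gauss} and \eqref{eq:DF}, $\Ex D_iF=\E\,DM(\mu_i+\tau Z)+\Op(N^{-\gamma})$. The function $z\mapsto\E\,DM(z+\tau Z)$ has derivative $k$ at $\mu$. We replace $\mu_i$ by $\mu_i^\circ$ using \eqref{eq:means}, expand at $\mu$, and use $\sum_it_i\prec N^{1/4}$. This gives
\begin{equation}
\frac{d}{ds}\Ex F=2s\sqrt N\,\delta_N\,\frac{\lambda(\E[R\tY])^2}{2\kappa_N}+\Op(N^{3/4-\gamma}),
\label{eq:drift}
\end{equation}
where the scalar parameters are those belonging to $st$.

\paragraph{Step 7: reduction of $T_g$ to optimal values.}
Let $L=(\log N)^{2/3}$. Let $P$ vanish on $[-L,L]$, with $0\le P''\le1$, $P''=1$ outside $[-L-1,L+1]$, and bounded higher derivatives. Let $\tilde g$ be $g$ times a smooth cutoff equal to $1$ on the first interval and $0$ outside the second. Put
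\[
\ell^\eta=\ell_0-e^{-L}P+\eta\tilde g .
\]
Fix $0<c_0<\gamma_0/3$, with $c_0<\gamma-1/4$ if $\gamma>1/4$. Let $\varepsilon=N^{-c_0}$, and fix an integer $n>2/c_0$. The losses $\ell^\eta$, $0\le\eta\le n\varepsilon$, are regular.

\emph{Convergence of the parameters.} We have $\ell^\eta\le\ell_0+o(1)$, $\ell^\eta(0,y)=o(1)$, and $(\ell^\eta)''-\ell_0''\to0$ uniformly. By \eqref{eq:approxS}, the parameters $\vartheta^\eta$ satisfy \eqref{eq:apriori} with $\kappa_N$, up to $o(1)$. So they are bounded, and $\lambda^\eta$ is bounded away from zero. Every limit point solves \eqref{eq:S} and has $\tau>0$. This proves existence in Lemma~\ref{lem:S}, and uniqueness gives $\vartheta^\eta\to\vartheta$.

Let $\Psi^\eta$ be $\Psi$ formed with $\ell^\eta$ and $\kappa_N$. Then $\nabla\Psi^\eta(\vartheta^\eta)\prec N^{-\gamma_0}$. Near $\vartheta$, we also have $\nabla^2\Psi^0\to\nabla^2\Psi$ and
\[
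\nabla\Psi^\eta=\nabla\Psi^0+\eta\nabla\E\tilde g(U,Y)+\Op(\varepsilon^2).
\]
Nonsingularity of the Hessian yields
\begin{equation}
\vartheta^\eta-\vartheta^0=\eta(\dot\mu,\dot\tau,\dot\lambda)+o(\varepsilon).
\label{eq:deriv}
\end{equation}

\emph{The truncation is inactive.} Take $\eta=0$, so that $0\le k_j\le1$. By \eqref{eq:kernel} with $\bar y=y$ and the convergence just proved, the bounds $\sum_j(D_ja_i)^2\le C$ and $\max_j|D_ja_i|\le N^{-1/3}$ are overwhelming. Let $z$ be $a_i-\mu_i$ clipped to $[-L_1,L_1]$, where $L_1=C_1\sqrt{\log N}$.

For independent Bernoulli variables with means bounded away from $0$ and $1$, the logarithmic Sobolev inequality states that $\mathrm{Ent}(G^2)\le C\sum_j\E(D_jG)^2$ \cite[Ch.~5]{blm}. It gives
\[
\mathrm{Ent}_x(e^{sz})\le Cs^2\,\Ex e^{sz},\qquad |s|\le L_1,
\]
with $C$ independent of $C_1$. The exceptional labels are negligible here because $e^{|sz|}\le N^{C_1^2}$. Herbst's argument and $|\Ex z|\le C$ give $\Pr_x(|a_i-\mu_i|\ge L_1)\le2N^{-cC_1^2}$. Now $C_1$ is arbitrary, $\mu_i=O(1)$, and $|u_i|\le|a_i|+C$. Hence $\max_i|u_i|<L$ is overwhelming. On this event $\theta^0$ solves the original estimating equation. So $\widehat\theta=\theta^0$ exists, and
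\[
T_g=\sum_i\tilde g(u_i,y_i)=\partial_\eta F^\eta\big|_{\eta=0}.
\]
Steps 3 and 5 then give $T_g/N\to\E g(U,Y)$.

\emph{Finite differences.} We claim that for every $l\ge0$,
\begin{equation}
\partial_\eta^l\theta\prec1,\qquad \partial_\eta^l(\theta-\theta^{(i)})\prec N^{-1/2},\qquad \partial_\eta^lu_i\prec1 .
\label{eq:higher}
\end{equation}
The case $l=0$ is Step 2. Differentiating $X^Te=0$ gives $A\,\partial_\eta^l\theta=X^TV_l$. The $j$th entry of $V_l$ is a test function of $y_j$ and the derivatives of $u_j$ of order less than $l$. By induction these entries are $\Op(1)$, and $V_l-V_l^{(i)}\prec1$ in Euclidean norm, with the $i$th entry of $V_l^{(i)}$ set to zero. Hence $\partial_\eta^l\theta,\partial_\eta^l\theta^{(i)}\prec1$. By \eqref{eq:A} and \eqref{eq:conc},
\[
A\,\partial_\eta^l(\theta-\theta^{(i)})=X^T(V_l-V_l^{(i)})-(A-A^{(i)})\partial_\eta^l\theta^{(i)}\prec N^{1/2}.
\]
This proves the second bound, and \eqref{eq:conc} then gives the third.

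In particular $\partial_\eta^lF^\eta\prec N$ for all $l$. For a function $G$ of $\eta$, let $\cD G=\varepsilon^{-1}\sum_{l=0}^nn_lG(l\varepsilon)$ be the derivative at $0$ of its interpolating polynomial. The constants $n_l$ satisfy $\sum n_l=0$ and $\sum ln_l=1$. We conclude that
\[
T_g=\cD F+\Op(N\varepsilon^n)=\cD F+\Op(N^{-1}).
\]

\paragraph{Step 8: the limit for independent labels.}
Adding a multiple of $y$ to $g$ adds the same multiple of $Y$ to $\Delta$ and leaves \eqref{eq:sb} unchanged. For fixed sample sizes it changes $T_g$ by a constant. We may thus assume that $\E[\Delta\mid Y]$ is constant.

Let $(a^{l\varepsilon})_l$ be a normal vector with means $\mu^{l\varepsilon}$ and with the conditional covariance matrix of $(a_1^{l\varepsilon})_l$. By \eqref{eq:covF},
\[
\frac1N\Var_x(\cD F)=\Var(\cD M)-\frac{\kappa_N}{4}\Var\Big(\cD\frac{(a-\mu)^2}{\lambda}\Big)+o(1).
\]
By \eqref{eq:deriv} and \eqref{eq:higher}, $a^{l\varepsilon}-a^0$ is $\Op(\varepsilon)$ in $L^2$. Write $a^0=\mu^0+\tau^0Z$ and $\cD a=\cD\mu+\tau_1Z+\omega Z'$, where $Z'$ is an independent standard normal variable and $\omega\prec1$. Since $2\Cov(a^0,a^\eta)=(\tau^0)^2+(\tau^\eta)^2+\Op(\varepsilon^2)$, we have $\tau_1\to\dot\tau$. Taylor's formula gives, up to $\Op(\varepsilon)$ in $L^2$,
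\[
\cD M=\Delta_N+\omega R^0Z',\qquad
\cD\frac{(a-\mu)^2}{\lambda}=\chi_NZ^2+\frac{2\tau^0\omega}{\lambda^0}ZZ' .
\]
Here $\Delta_N$ is a function of $(Z,Y)$, $\Delta_N\to\Delta$ in $L^2$, and $\chi_N\to\chi$. The total coefficient of $\omega^2$ in the variance is $\E(R^0)^2-\kappa_N(\tau^0/\lambda^0)^2$, which is $\Op(N^{-\gamma_0})$ by \eqref{eq:overlap}. Therefore $N^{-1}\Var_x(\cD F)\to\sigma_g^2$.

Put $z=(\cD F-\Ex\cD F)/\sqrt N$. By \eqref{eq:DF}, $D_iz\prec N^{-1/2}/\varepsilon$, so $\sum_i|D_iz|^3\to0$. By \eqref{eq:DF} and Step 3, the sum $\sum_i\Var_x(y_i)D_iz(y)D_iz(y^s)$ is deterministic up to $\Op(N^{-\gamma}\varepsilon^{-2})$. The argument leading from \eqref{eq:cov} to \eqref{eq:gauss} now gives
\begin{equation}
\Ex e^{\mathrm{i}sz}\to e^{-s^2\sigma_g^2/2},\qquad s\in\mathbb{R}.
\label{eq:cf}
\end{equation}

Let $c_N$ be $\Ex\cD F$ computed with $t=0$. By \eqref{eq:deriv}, $\cD\{\lambda(\E[R\tY])^2/(2\kappa_N)\}\to\beta_g$. Also $|\delta_N|\le C$ is overwhelming. If $\gamma>1/4$, we apply $\cD$ to \eqref{eq:drift} and integrate over $s\in[0,1]$ to obtain
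\begin{equation}
\Ex\cD F=c_N+\sqrt N\,(\beta_g\delta_N+o(1)).
\label{eq:centre}
\end{equation}

\paragraph{Step 9: fixed sample sizes.}
Fix $s$ and $C$, and put $G=e^{\mathrm{i}sz}$. Let $\E_j$ denote $\Ex$ conditioned further on $\sum_iy_i=j$, where $|j-\mnu|\le C\sqrt N$. By the local limit theorem for Bernoulli sums, these conditions have probability of order $N^{-1/2}$. Hence overwhelming events remain overwhelming under $\E_j$.

Let $o_i=(\pi+t_i)/(1-\pi-t_i)=\rho+\Op(N^{-1/4})$ and $O=\sum_i(1-y_i)o_i$. Let $y^{i+}$ be $y$ with $i$th label $1$. Counting each configuration with $j+1$ ones in $j+1$ ways gives
\[
\E_{j+1}G=\frac{\E_j\sum_i(1-y_i)\,o_i\,G(y^{i+})}{\E_jO}.
\]
Hoeffding's inequality for $\sum_i(1-y_i)(o_i-\rho)$ shows that $O/\E_jO=1+\Op(N^{-3/4})$ under $\E_j$. By \eqref{eq:DF} and Steps 3, 5 and 8,
\[
\frac1N\sum_i(1-y_i)D_i\cD F\to(1-\pi)\big(\E[\Delta\mid Y=1]-\E[\Delta\mid Y=0]\big)=0 .
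\]
For $y_i=0$ we have $G(y^{i+})=G(y)\{1+\mathrm{i}sD_iz+\Op(N^{-1}\varepsilon^{-2})\}$. Combining these facts, $\E_{j+1}G-\E_jG=o(N^{-1/2})$ uniformly in $j$. So $\E_jG=\E_{\mnu}G+o(1)$. Averaging over $j$ and letting $C\to\infty$ shows that \eqref{eq:cf} holds with $\E_{\mnu}$ in place of $\Ex$.

The two-sample data are distributed as the independent pairs conditioned on $\sum_iy_i=\mnu$. This event has probability of order $N^{-1/2}$, so all overwhelming statements carry over. Taking $t=0$ in the law of the labels gives the permutation distribution and proves (a). Taking the true $t$ and using \eqref{eq:centre} proves (b). \qed

\paragraph{Hotelling's statistic.}
Let $\tilde y_i=(y_i-\pi)/\sqrt v$. Hotelling's $T^2$ is an increasing function of $F=|H\tilde y|^2/2$, which is the optimal value of the regular loss $\tilde yu-u^2/2$. For this loss, \eqref{eq:approxS} gives $\mu=0$ and $\lambda,\tau^2\to\kappa/(1-\kappa)$. In the limit,
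\[
R=(1-\kappa)(\tY-a),\qquad M=\tY^2/2-(1-\kappa)(\tY-a)^2/2 .
\]
Apply Steps 8 and 9 to $F$ itself, after subtracting a multiple of $\sum_iy_i$ that makes $\E[M\mid Y]$ constant. By \eqref{eq:covF} the variance is $\kappa(1-\kappa)/2$, and by \eqref{eq:drift} the drift is $(1-\kappa)/2$. The ratio of drift to standard deviation is $\sqrt{(1-\kappa)/(2\kappa)}$, as claimed in Corollary~\ref{cor:power}.

\section*{Appendix 3}
\subsection*{Proof of Theorem \ref{thm:choice}}

Orders of random variables refer to every fixed $L^q$ norm. By Appendix 1, $\mu$ is bounded and $\lambda\asymp\kappa$. Since $|R|\le1$, we have $\tau^2=\lambda^2\E R^2/\kappa=O(\kappa)$. The equation $\E b'(U)=\pi$ gives first $\mu\to0$ and then $\mu=O(\kappa)$. It follows that $\lambda\sim\tau^2\sim\kappa/v$ and $1-J=\kappa+O(\kappa^{3/2})$. Hence $W_1,W_2=O(1)$ and
\begin{equation}
Q=\sqrt\kappa Z+o(\sqrt\kappa),\qquad \partial W_1=1+O(\kappa),\qquad \partial W_2=-\sqrt\kappa+O(\kappa).
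\label{eq:small}
\end{equation}

\emph{Comparison of $Q^2$ with $g^*$.} The projections of $\tY$ on $W_1$ and $W_2$ are $P_1=\sqrt\kappa\,\xi W_1$ and $P_2=\sqrt{1-\kappa}\,\xi W_2$. As $\tY=Q+R/\sqrt v$, the variable $S=Q-P_1$ is the residual of $Q$ after projection on $1$ and $U$. Thus $S=O(\kappa)$. If $\pi=1/2$, then $b'''(0)=0$ and $S=O(\kappa^{3/2})$. With $s=\langle S,W_2\rangle$, we have
\[
\tY-P_2=Q-sW_2,\qquad \tY-\xi W=S-sW_2 .
\]
In particular $1-\xi^2\le\|S\|^2$ and $W=\tY+O(\kappa)$.

Write $\equiv$ for equality up to a trivial function, and put $a=2\xi\sqrt{\kappa(1-\kappa)}$. Since $W_1W_2$ and $\tY^2$ are trivial,
\begin{align*}
ag^*&\equiv(1-\kappa)(2\tY P_1-P_1^2)-\kappa(2\tY P_2-P_2^2)\\
&\equiv(1-\kappa)(Q^2-S^2)+\kappa(Q-sW_2)^2\\
&\equiv Q^2-(1-\kappa)S^2-2\kappa sSW_2+\kappa s^2W_2^2 .
\end{align*}
On the other hand, substituting $e^u-1=z/(1-\pi z)$ with $z=Q/\sqrt v$ in \eqref{eq:gf} gives
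\[
g_f=Q^2+a_3Q^3+a_4Q^4+O(\kappa^{5/2}),\qquad
a_3=\frac{f_3+3\pi}{3\sqrt v},\quad a_4=\frac{12\pi^2+8\pi f_3+f_4}{12v}.
\]
Therefore $g_f\equiv ag^*+g_1$, where in the three cases of the theorem
\begin{equation}
\begin{aligned}
&\text{(a)}\quad g_1=a_3\kappa^{3/2}Z^3+o(\kappa^{3/2}),\\
&\text{(b)}\quad g_1=a_4\kappa^2Z^4+o(\kappa^2),\quad a_4=(f_4-3)/3,\\
&\text{(c)}\quad g_1=O(\kappa^2),\quad\text{and } g_1=O(\kappa^3)\text{ if }\pi=1/2 .
\end{aligned}
\label{eq:g1}
\end{equation}

\emph{The contribution of $g_1$.} Write \eqref{eq:Dform} for $g_1$ as $\Delta_1=g_1+c_1W_2+c_2W_1W_2+c_3W_2^2$. Conditions \eqref{eq:Dcond} are equivalent to
\[
\E\,\partial\Delta_1=0,\qquad \E[W_1\partial\Delta_1]=0,\qquad \E[Z\,\partial\Delta_1]=2c_3 .
\]
After integration by parts, the terms involving $g_1$ are $O(\|g_1\|)$. By \eqref{eq:small}, the matrix of this system in the unknowns $(\sqrt\kappa c_1,\sqrt\kappa c_2,c_3)$ is, up to $o(1)$, bounded and lower triangular with diagonal $(-1,-1,-2)$. So these unknowns are $O(\|g_1\|)$.

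Let $\mathcal E$ be the span of $1,\tY,Z,Z^2,Z\tY$. Since $W=\tY+O(\kappa)$, each of $W_2$, $W_1W_2$ and $W_2^2$ is within $O(\kappa)$ of $\mathcal E$. Let $g_1^\perp$ be the component of $g_1$ orthogonal to $\mathcal E$. For $g_f$ we obtain
\[
\Delta^\circ=a'Z\tY+\Xi,\qquad a'\sim2\sqrt\kappa,\qquad \Xi\perp\mathcal E,\qquad \|\Xi-g_1^\perp\|=O(\sqrt\kappa\|g_1\|).
\]

\emph{The efficiency.} We have $\|K-\xi Z\tY\|^2=1-\xi^2+\|\partial W\|^2\to0$, so $\langle\Xi,K\rangle=o(\|\Xi\|)$. In the form $[\cdot,\cdot]$, the squared length of $\Delta^\circ$ is thus asymptotic to $2\kappa$. Its squared distance from the line through $Z\tY$ is $(1+o(1))\|\Xi\|^2$. By \eqref{eq:eff}, $\eff(g_f)\to1$ and
\[
1-\eff(g_f)^2=(1-\xi^2)^2+(1+o(1))\frac{\|\Xi\|^2}{2\kappa}.
\]
The first term is $O(\kappa^4)$, and $O(\kappa^6)$ if $\pi=1/2$. The components of $Z^3$ and $Z^4$ orthogonal to $\mathcal E$ are Hermite polynomials with squared norms $6$ and $24$. Inserting \eqref{eq:g1} gives $3a_3^2\kappa^2+o(\kappa^2)$ in case (a), $12a_4^2\kappa^3+o(\kappa^3)$ in case (b), and the stated orders in case (c). \qed

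\end{document}
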